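# Smooth unconstrained formulations of standard quadratic optimization problems without spurious stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard quadratic optimization problem (StQP) asks for the minimum of a quadratic form over the standard simplex in $\mathbb R^n$. The unconstrained formulations obtained by squaring the variables preserve minimizers, but they create stationary points which are not KKT points. For every StQP, and more generally for every $C^\infty$ objective on the simplex, we construct a coercive $C^\infty$ function of $n-1$ free variables whose stationary points correspond one-to-one to the KKT points. Its evaluation involves one monotone scalar equation. Objective values, weak second-order conditions, and local and global minimizers are preserved in both directions, without any nondegeneracy assumption. For StQPs we also give an explicit quartic polynomial in $3n+4$ variables with no spurious stationary points; this formulation is neither coercive nor one-to-one. Finally, we prove that a one-to-one formulation valid for all StQPs is impossible if the function and the recovery map are real analytic in the data and the variables.

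**Key Words:** standard quadratic optimization, exact penalization, spurious stationary points.

## 1 Introduction and preliminaries

### 1.1 Standard quadratic optimization and its unconstrained formulations

Let $n\ge2$, let $e\in\mathbb R^n$ be the vector of ones, and let $e_1,\dots,e_n$ be the unit vectors. We study the problem

$$\min\{\varphi(y): y\in\Delta\},\qquad \Delta=\{y\in\mathbb R^n_+: e^\top y=1\}. \tag{1}$$

It is a standard quadratic optimization problem (StQP) if $\varphi(y)=\frac12y^\top Ay$ with a symmetric matrix $A=[a_{ij}]$. This class is NP-hard and contains the maximum clique problem [3]. Throughout, $\|\cdot\|$ is the Euclidean norm, and a function is *coercive* if its sublevel sets are bounded.

Starting from the substitution $y_i=x_i^2$ of [5], Bomze, Grippo and Palagi [4] gave two unconstrained formulations of the StQP, a quotient and a quartic. They proved that local and global minimizers are preserved and that KKT points give stationary points. In the reverse direction, a stationary point gives a KKT point provided that it satisfies the second-order necessary conditions [4, Theorems 5–8 and 14–16]. This proviso cannot be dropped. For $A=I$ there is one KKT point, yet the barycenters of all $2^n-1$ faces of $\Delta$ give stationary points. We call a stationary point *spurious* if the corresponding $y$ is not a KKT point.

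The second-order correspondence has since been extended to general objectives on the simplex [13] and to nonlinear programs [8]; see [19] for polyhedra. Levin, Kileel and Boumal [12, Theorem 2.4] showed that no other substitution removes the first-order defect: every smooth parametrization of $\Delta$ creates spurious stationary points for some linear objective.

First-order equivalence is available from continuously differentiable exact penalty functions [9] and from the forward–backward envelope [18]. These functions contain maxima or projections, and in general they are not twice differentiable where strict complementarity fails. Recently, Kroer, Mehta and Nan [11, Proposition 3] encoded rational box-constrained quadratic programs in quartic polynomials. There the number of variables is computed from the instance, and a KKT point is recovered from an almost stationary point by polynomial-time post-processing.

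We show that infinite differentiability and full equivalence can be had together, and that this is no longer true with analyticity.

- For every $\varphi$ of class $C^\infty$ near $\Delta$ we construct a coercive function $F\in C^\infty(\mathbb R^{n-1})$. A fixed smooth map sends its stationary points bijectively onto the KKT points of (1). Values, weak second-order conditions, and local and global minimality are preserved (Theorem 7, the main result). Moreover, $\|\nabla F\|$ bounds the KKT residual on the whole space (Theorem 5).
- For StQPs we give a quartic polynomial in $3n+4$ variables with no spurious stationary points, which also preserves weak second-order conditions and minimizers (Theorem 10). It is not coercive, and each KKT point has infinitely many preimages.
- Suppose that a formulation and its recovery map are real analytic in the data and the variables. Suppose also that, at one specific convex instance, it is coercive with a bounded stationary set, or has a minimizer which is an isolated stationary point. Then it has spurious stationary points for some instance (Theorem 12).

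In particular, the converse of Theorems 6 and 15 of [4], which is false for the formulations given there, holds for both formulations below. There is no conflict with [12], because our functions are not mere compositions of $\varphi$ with a parametrization.

Section 1.2 recalls the optimality conditions. Sections 2 and 3 treat the two formulations, Section 4 proves the obstruction, and Section 5 discusses algorithmic aspects.

### 1.2 Optimality conditions on the simplex

Here and in Section 2, $\varphi$ is any $C^\infty$ function on a neighborhood of $\Delta$. Put

$$g(y)=\nabla\varphi(y)-\big(y^\top\nabla\varphi(y)\big)e,\qquad\text{so that } y^\top g(y)=0 \text{ on }\Delta .$$

For $y\in\Delta$ let

$$\mathcal I(y)=\{i:y_i>0\},\qquad \mathcal Z(y)=\{d\in\mathbb R^n: e^\top d=0,\ d_i=0 \text{ for } i\notin\mathcal I(y)\}.$$

The following conditions are classical.

**Proposition 1 (KKT and weak second-order conditions)** *A local minimizer $\bar y$ of (1) satisfies*

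$$g(\bar y)\ge 0, \tag{2}$$

$$d^\top\nabla^2\varphi(\bar y)\,d\ge0\quad\text{for all } d\in\mathcal Z(\bar y). \tag{3}$$

A point $\bar y\in\Delta$ satisfying (2) is a *KKT point*. At such a point $g_i(\bar y)=0$ for $i\in\mathcal I(\bar y)$, and the other indices split into

$$\mathcal J(\bar y)=\{i: g_i(\bar y)>0\},\qquad \mathcal D(\bar y)=\{i:\bar y_i=g_i(\bar y)=0\}.$$

*Strict complementarity* means that $\mathcal D(\bar y)$ is empty.

## 2 A smooth coercive formulation

### 2.1 Construction

We let a single real variable represent $y_i$ when it is positive, and the multiplier of $y_i\ge0$ when it is negative. This is the idea of Robinson's normal map [17]. Ouyang and Milzarek [15] add the squared normal-map residual to the objective and obtain a nonsmooth merit function.

Replacing the positive part by a flat function makes such a merit function smooth. However, its derivative with respect to a variable then vanishes whenever that variable is zero. The penalty (6) below is designed to keep this derivative nonzero unless the corresponding residual vanishes.

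Let $\theta(t)=t\exp(-1/t)$ for $t>0$ and $\theta(t)=0$ for $t\le0$. Then $\theta\in C^\infty(\mathbb R)$, and $\theta$ is an increasing homeomorphism of $[0,\infty)$. For $t>0$,

$$\theta''(t)=t^{-3}\exp(-1/t),\qquad \frac{\theta'(t)}{\theta(t)}=\frac1t+\frac1{t^2}.$$

So $\theta'$ is positive and increasing on $(0,\infty)$, while $\theta'/\theta$ is decreasing there. Also $\theta(2)>1$ and $\theta'(2)>\frac12$. We apply $\theta$ to vectors componentwise.

The set $M=\{u\in\mathbb R^n: e^\top\theta(u)=1\}$ is a smooth hypersurface, with tangent spaces

$$T_uM=\Big\{v\in\mathbb R^n:\sum_i\theta'(u_i)v_i=0\Big\}.$$

All coordinates of a point of $M$ are less than $2$. Fix an $n\times(n-1)$ matrix $B$ with $B^\top B=I$ and $B^\top e=0$. We parametrize $M$ by shifting along $e$, as is done in the projection onto $\Delta$ and in the entmax maps of [16].

**Lemma 2 (Parametrization of complementary pairs)** *For each $x\in\mathbb R^{n-1}$ there is a unique number $\lambda(x)$ such that $u(x)=Bx-\lambda(x)e\in M$. The map $x\mapsto u(x)$ is a $C^\infty$ diffeomorphism onto $M$, with inverse $u\mapsto B^\top u$. The $C^\infty$ maps*

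$$y(x)=\theta(u(x)),\qquad s(x)=\theta(-u(x)) \tag{4}$$

*define a homeomorphism $x\mapsto(y(x),s(x))$ from $\mathbb R^{n-1}$ onto*

$$\mathcal N=\{(y,s)\in\Delta\times\mathbb R^n_+: y^\top s=0\}.$$

**Proof.** The function $\lambda\mapsto e^\top\theta(Bx-\lambda e)$ decreases from $+\infty$ to $0$, and its derivative is negative wherever its value is positive. Hence $\lambda(x)$ exists and is unique, and it is smooth by the implicit function theorem.

Clearly $B^\top u(x)=x$. Any $u\in M$ differs from $BB^\top u$ by a multiple of $e$, so $u=u(B^\top u)$ by uniqueness.

Finally, $u\mapsto(\theta(u),\theta(-u))$ maps $M$ onto $\mathcal N$. It has the continuous inverse $u_i=\theta^{-1}(y_i)-\theta^{-1}(s_i)$, where $\theta^{-1}$ is taken on $[0,\infty)$. □

Define the *residual*

$$r(x)=g(y(x))-s(x),\qquad\text{which satisfies } y(x)^\top r(x)=0. \tag{5}$$

Next let $\omega(s)=s^2/(1+s^2)$ and $\eta(\tau)=2+\arctan\tau$. For $(t,\beta)\in\mathbb R^2$ put

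$$\psi(t,\beta)=\sqrt{1+\omega(s)\,r^2+\eta(tr)\,r^4}-1,\qquad\text{where } s=\theta(-t),\quad r=\beta-s. \tag{6}$$

Since $0.4<\eta<4$, the function $\psi$ is nonnegative and $C^\infty$, and it vanishes exactly when $r=0$.

**Lemma 3 (Derivatives of the penalty)** *Let $r$ be as in (6). Both partial derivatives $\psi_t,\psi_\beta$ vanish if $r=0$. For all $t\le2$ and all $\beta$,*

$$|\psi_\beta|\le6|r|,\qquad \operatorname{sign}(r)\,\psi_t\ge\tfrac1{30}\min\{|r|,|r|^5\}.$$

**Proof.** Write $Q=\omega r^2+\eta r^4$ and $m=4\eta+tr/(1+t^2r^2)$, with $\omega=\omega(s)$ and $\eta=\eta(tr)$. Then $1\le m\le4\eta+\frac12$. Since $\partial r/\partial t=-\partial s/\partial t=\theta'(-t)$, we have

$$\psi_\beta=\frac{r\,(2\omega+mr^2)}{2\sqrt{1+Q}},\qquad 
\psi_t=\frac{r}{2\sqrt{1+Q}}\left(\frac{r^4}{1+t^2r^2}+\theta'(-t)\big[2\omega-\omega' r+mr^2\big]\right).$$

Both vanish for $r=0$. From $\sqrt{1+Q}\ge\max\{1,\sqrt\eta\,r^2\}$ we get

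$$|\psi_\beta|\le|r|\Big(1+2\sqrt\eta+\frac1{4\sqrt\eta}\Big)\le6|r|.$$

As $0\le\omega'=2s/(1+s^2)^2\le2\sqrt\omega$, the square bracket in $\psi_t$ is at least

$$2\omega-2\sqrt\omega\,|r|+r^2=2\big(\sqrt\omega-\tfrac12|r|\big)^2+\tfrac12r^2\ge\tfrac12r^2 .$$

So both summands in the large parentheses are nonnegative. Let $\mu=\max\{1,|r|\}$, and note that $\sqrt{1+Q}\le1+2r^2\le3\mu^2$.

If $|t|\le2$, then $1+t^2r^2\le5\mu^2$, and the first summand gives $\operatorname{sign}(r)\psi_t\ge|r|^5/(30\mu^4)$.

If $t<-2$, then $\theta'(-t)>\frac12$, and the second summand gives $\operatorname{sign}(r)\psi_t\ge|r|^3/(24\mu^2)\ge|r|^5/(30\mu^4)$.

Since $|r|^5/\mu^4=\min\{|r|,|r|^5\}$, the lemma follows. □

Let $Dg$ be the Jacobian of $g$. Choose $L>0$ and $\kappa$ such that

$$\|Dg(y)(e_j-e_k)\|_1\le L\quad\text{for all } y\in\Delta\text{ and all } j,k,\qquad 0<\kappa\le\frac1{6L}. \tag{7}$$

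This is possible because $\Delta$ is compact. Our unconstrained formulation is

$$\min\Big\{F(x)=\varphi(y(x))+\kappa\sum_{i=1}^n\psi\big(u_i(x),\,g_i(y(x))\big): x\in\mathbb R^{n-1}\Big\}. \tag{8}$$

For a StQP the parameter is explicit. Let $\alpha>0$ be any upper bound on $\max_{ij}a_{ij}-\min_{ij}a_{ij}$. Since $Dg(y)d=Ad-2(y^\top Ad)e$, condition (7) holds with

$$L=3n\alpha,\qquad \kappa=\frac1{18n\alpha}.$$

We assume (7) for the rest of this section.

**Proposition 4 (Coercivity)** *The function $F$ is $C^\infty$ and coercive, and $F(x)\ge\varphi(y(x))$, with equality if and only if $r(x)=0$.*

**Proof.** Only coercivity needs an argument. The functions $\varphi$ and $g$ are bounded on $\Delta$, and $\psi\ge\sqrt{1+0.4r^4}-1$. So on a sublevel set of $F$ the residual is bounded, and hence so is $s(x)$. As $\mathcal N$ is closed, $(y(x),s(x))$ stays in a compact subset of $\mathcal N$. By Lemma 2, $x$ stays bounded. □

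### 2.2 Optimality conditions

**Theorem 5 (First-order condition and global error bound)** *We have $\nabla F(x)=0$ if and only if $r(x)=0$. Moreover, for all $x\in\mathbb R^{n-1}$,*

$$\|\nabla F(x)\|\ge\frac{\kappa}{30n}\min\big\{\|r(x)\|_\infty,\ \|r(x)\|_\infty^5\big\}. \tag{9}$$

**Proof.** We omit the argument $x$, and write $\psi_t^i,\psi_\beta^i$ for the derivatives of $\psi$ at $(u_i,g_i(y))$.

Let $v\in T_uM$. By Lemma 2, the derivative of $u(\cdot)$ in the direction $B^\top v$ is $v$. The derivative of $y(\cdot)$ in this direction is the vector $d$ with $d_i=\theta'(u_i)v_i$. Since $e^\top d=0$ and $s^\top d=0$, we have $\nabla\varphi(y)^\top d=r^\top d$. Therefore

$$\nabla F^\top B^\top v=r^\top d+\kappa\sum_i\psi^i_\beta\,\big(Dg(y)d\big)_i+\kappa\sum_i\psi^i_t\,v_i. \tag{10}$$

If $r=0$, the right-hand side vanishes by Lemma 3. The vectors $B^\top v$ fill $\mathbb R^{n-1}$, so $\nabla F=0$.

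Now suppose $\rho=\|r\|_\infty>0$. Choose $j$ with $|r_j|=\rho$ and let $\sigma=\operatorname{sign}r_j$. Since $\|B^\top v\|\le\|v\|$, it suffices by Lemma 3 to find $v\in T_uM$ such that

$$\|v\|\le n\qquad\text{and}\qquad\nabla F^\top B^\top v\ge\kappa\,\sigma\psi_t^j. \tag{11}$$

If $u_j\le0$, take $v=\sigma e_j$. Then $v\in T_uM$ and $d=0$, so (10) gives (11).

If $u_j>0$, then $y_j>0$. By (5) there is an index $k\ne j$ with

$$-\sigma y_kr_k\ge\frac{y_j\rho}{n-1}.$$

Hence $u_k>0$, $\sigma r_k<0$ and $y_k\ge y_j/(n-1)$. We claim that $\theta'(u_j)\le(n-1)\theta'(u_k)$. If $u_k\ge u_j$, this holds because $\theta'$ is increasing. Otherwise it follows from $\theta'(u_k)/y_k\ge\theta'(u_j)/y_j$. Thus

$$v=\sigma\Big(e_j-\frac{\theta'(u_j)}{\theta'(u_k)}\,e_k\Big)\in T_uM$$

has norm at most $n$, and $d=\sigma\theta'(u_j)(e_j-e_k)$.

The first term in (10) is at least $\theta'(u_j)\rho$. By Lemma 3 and (7), the second term has absolute value at most $6\kappa L\,\theta'(u_j)\rho\le\theta'(u_j)\rho$. In the third term, $\psi_t^k$ and $v_k$ both have the sign $-\sigma$, so this term is at least $\kappa\sigma\psi_t^j$. This proves (11), and hence (9). □

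At a stationary point $\bar x$ we therefore have $g(y(\bar x))=s(\bar x)\ge0$, so $y(\bar x)$ is a KKT point.

**Theorem 6 (Hessian at a stationary point)** *Let $\nabla F(\bar x)=0$ and $\bar y=y(\bar x)$. Then $\nabla^2F(\bar x)$ is congruent to the direct sum of the restriction of the form $\nabla^2\varphi(\bar y)$ to $\mathcal Z(\bar y)$, an identity matrix of order $|\mathcal J(\bar y)|$, and a zero matrix of order $|\mathcal D(\bar y)|$.*

**Proof.** Let $\bar u=u(\bar x)$ and $\bar s=s(\bar x)=g(\bar y)$. The coordinates of $\bar u$ are positive on $\mathcal I$, negative on $\mathcal J$ and zero on $\mathcal D$. Fix $v\in T_{\bar u}M$, and let dots denote derivatives along $\bar x+\varepsilon B^\top v$ at $\varepsilon=0$. Then $d=\dot y$ lies in $\mathcal Z(\bar y)$.

We have $e^\top\ddot y=0$. Also $\ddot y_i=0$ for $i\notin\mathcal I$, because $\theta'$ and $\theta''$ vanish on $(-\infty,0]$. So $\nabla\varphi(\bar y)^\top\ddot y=g(\bar y)^\top\ddot y=0$.

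Since $r(\bar x)=0$, the $i$th penalty term along the line equals $\frac12\omega(\bar s_i)\dot r_i^2\varepsilon^2+O(\varepsilon^3)$. It follows that

$$(B^\top v)^\top\nabla^2F(\bar x)(B^\top v)=d^\top\nabla^2\varphi(\bar y)d+\kappa\sum_{j\in\mathcal J}\omega(\bar s_j)\,\dot r_j^2,$$

where $\omega(\bar s_j)>0$ and $\dot r_j=(Dg(\bar y)d)_j+\theta'(-\bar u_j)v_j$.

We have $\theta'(\bar u_i)>0$ on $\mathcal I$ and $\theta'(-\bar u_j)>0$ on $\mathcal J$. Hence $v\mapsto(d,\dot r_{\mathcal J},v_{\mathcal D})$ is a linear isomorphism from $T_{\bar u}M$ onto $\mathcal Z(\bar y)\times\mathbb R^{\mathcal J}\times\mathbb R^{\mathcal D}$. This gives the congruence. □

### 2.3 Smooth formulation vs. StQP: one-to-one correspondence

**Theorem 7 (Complete correspondence)** *Let $\varphi$ be $C^\infty$ near $\Delta$ and let $\kappa$ satisfy (7). Then $x\mapsto y(x)$ is a bijection from the stationary points of $F$ onto the KKT points of (1). For every stationary point $\bar x$, with $\bar y=y(\bar x)$, the following hold.*

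*(a) $F(\bar x)=\varphi(\bar y)$.*

*(b) $\nabla^2F(\bar x)$ is positive semidefinite if and only if $\bar y$ satisfies (3). It is positive definite if and only if strict complementarity holds and (3) is strict for $d\ne0$.*

*(c) $\bar x$ is a global minimizer of (8) if and only if $\bar y$ is a global minimizer of (1).*

*(d) $\bar x$ is a local minimizer of (8) if and only if $\bar y$ is a local minimizer of (1).*

**Proof.** By Theorem 5, $x$ is stationary exactly when $s(x)=g(y(x))$. A pair $(y,g(y))$ lies in $\mathcal N$ exactly when $y$ is a KKT point. So Lemma 2 gives the bijection.

Part (a) follows from Proposition 4, and part (b) from Theorem 6.

We have $F(x)\ge\varphi(y(x))$ for all $x$, and a global minimizer of (1) is a KKT point. Hence (1) and (8) have the same optimal value, which gives (c). The same inequality and the continuity of $y(\cdot)$ give the "if" part of (d).

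For the "only if" part, suppose that $\bar y$ is not a local minimizer. Choose $y^k\in\Delta$ with $y^k\to\bar y$ and $\varphi(y^k)<\varphi(\bar y)$. Let $\ell>0$ be a Lipschitz constant of $\nabla\varphi$ on $\Delta$. Let $p^k$ be the projection of $y^k-\nabla\varphi(y^k)/\ell$ onto $\Delta$, and put $\delta_k=\|p^k-y^k\|$.

The KKT point $\bar y$ is a fixed point of this continuous projected gradient map, so $p^k\to\bar y$ and $\delta_k\to0$. The projection inequality gives $\nabla\varphi(y^k)^\top(p^k-y^k)\le-\ell\delta_k^2$, and hence

$$\varphi(p^k)\le\varphi(y^k)-\tfrac\ell2\delta_k^2. \tag{12}$$

The optimality conditions of the projection provide $\mu_k\in\mathbb R$ and $s^k$ such that

$$\nabla\varphi(y^k)+\ell(p^k-y^k)=\mu_ke+s^k,\qquad (p^k,s^k)\in\mathcal N .$$

Thus $\nabla\varphi(p^k)=\mu_ke+s^k+\xi^k$ with $\|\xi^k\|\le2\ell\delta_k$. It follows that $g(p^k)=s^k+\xi^k-((p^k)^\top\xi^k)e$, so

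$$\|g(p^k)-s^k\|_\infty\le4\ell\delta_k,\qquad s^k\to g(\bar y).$$

Let $k$ be large. For $j\in\mathcal J(\bar y)$ both $s_j^k$ and $g_j(p^k)$ are positive, and so $p_j^k=0$. Replace $s_j^k$ by $g_j(p^k)$ for these $j$. The modified pair still lies in $\mathcal N$ and still tends to $(\bar y,g(\bar y))$. By Lemma 2 it equals $(y(x^k),s(x^k))$ for points $x^k\to\bar x$.

For $j\in\mathcal J(\bar y)$ we now have $r_j(x^k)=0$. For all other indices $i$ we have $|r_i(x^k)|\le4\ell\delta_k$ and $s_i(x^k)\to0$. By (6), $\psi\le\frac12r^2(s^2+4r^2)$. So the whole penalty in $F(x^k)$ is at most $\varepsilon_k\delta_k^2$, where $\varepsilon_k\to0$. With (12) we obtain, for large $k$,

$$F(x^k)\le\varphi(y^k)-\big(\tfrac\ell2-\varepsilon_k\big)\delta_k^2\le\varphi(y^k)<\varphi(\bar y)=F(\bar x).$$

Hence $\bar x$ is not a local minimizer. □

The number of variables in (8) is the least possible for a smooth recovery map. Indeed, for $A=0$ every point of $\Delta$ is a KKT point, and a smooth image of $\mathbb R^N$ cannot cover $\Delta$ if $N<n-1$.

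## 3 A quartic formulation without spurious stationary points

### 3.1 Construction and stationary points

From now on $\varphi(y)=\frac12y^\top Ay$. Choose $\gamma$ so that $C=\frac12A+\gamma ee^\top$ is strictly copositive, for instance so that all its entries are positive. Consider

$$\min\{h(p)=\tfrac12p^\top Cp-e^\top p: p\ge0\}. \tag{13}$$

Its KKT points are the vectors $p\ge0$ with $Cp-e\ge0$ and $p^\top(Cp-e)=0$. We use the following facts from [3] and [4, Theorems 9–11].

**Proposition 8 (StQP and the orthant problem)** *Problem (13) has a global minimizer. Its KKT points are exactly the vectors $p=y/(\gamma+\varphi(y))$, where $y$ is a KKT point of (1). For such a pair, $h(p)=-1/(2(\gamma+\varphi(y)))$, and $p$ is a local (global) minimizer of (13) if and only if $y$ is a local (global) minimizer of (1).*

In this section $x,z,w\in\mathbb R^n$ and $q,a,b,c\in\mathbb R$. Write $X=\operatorname{Diag}(x)$, $Z=\operatorname{Diag}(z)$ and $\zeta=(x,z,w,q,a,b,c)\in\mathbb R^{3n+4}$. The quartic of [4] is $\Psi(x)=h(Xx)$. We add a sum of squares of quadratics to it:

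$$P(\zeta)=\Psi(x)+\|CXx-e-Zz-w\|^2+(q-\|w\|^2)^2+(aq)^2+(ac-1)^2+(ab-c-1)^2. \tag{14}$$

No penalty parameter is needed. The last two squares encode the equation $a^2b-a=1$, whose left-hand side is Broughton's polynomial without critical points [6]. They will force $q=0$ at every stationary point.

**Proposition 9 (First-order condition for the quartic)** *A point $\zeta$ is stationary for $P$ if and only if all squares added in (14) vanish and $\nabla\Psi(x)=0$.*

**Proof.** Sufficiency is clear. Let $\zeta$ be stationary, and put $R_1=ac-1$ and $R_2=ab-c-1$. The derivatives with respect to $b$, $c$ and $a$ give

$$aR_2=0,\qquad aR_1=R_2,\qquad aq^2+cR_1+bR_2=0.$$

Suppose $a=0$. The second equation gives $R_2=0$, so $c=-1$. As $R_1=-1$, the third equation reads $1=0$. Hence $a\ne0$, and the three equations give in turn $R_2=0$, $R_1=0$ and $q=0$.

The derivative with respect to $q$ now gives $w=0$. The gradient with respect to $w$ then gives $CXx-e-Zz=0$. So all added squares vanish, and $\nabla_xP=\nabla\Psi(x)$. □

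### 3.2 Quartic formulation vs. StQP: correspondence of solutions

**Theorem 10 (Correspondence for the quartic)** *Let $C$ be strictly copositive.*

*(a) If $\zeta$ is stationary for $P$, then $x\ne0$, the point $y=Xx/\|x\|^2$ is a KKT point of (1), and $P(\zeta)=-1/(2(\gamma+\varphi(y)))$. Every KKT point of (1) arises in this way.*

*(b) For such $\zeta$ and $y$, the Hessian $\nabla^2P(\zeta)$ is positive semidefinite if and only if $y$ satisfies (3).*

*(c) For such $\zeta$ and $y$, the point $\zeta$ is a local (global) minimizer of $P$ if and only if $y$ is a local (global) minimizer of (1).*

**Proof.** (a) Put $p=Xx$. Proposition 9 gives $Cp-e=Zz\ge0$ and $\nabla\Psi(x)=2X(Cp-e)=0$. So $p$ is a KKT point of (13), $P(\zeta)=h(p)$, and Proposition 8 applies.

Conversely, a KKT point $p$ of (13) gives the stationary point with $x_i=\sqrt{p_i}$, $z_i=\sqrt{(Cp-e)_i}$, $w=0$ and $(q,a,b,c)=(0,1,2,1)$.

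(b) The Hessian form of $P$ at $\zeta$ is that of $\Psi$ plus twice the squared differentials of the quantities squared in (14). Given a direction $\dot x$, all these differentials vanish if $\dot w=2CX\dot x$ and the other variables are fixed. So $\nabla^2P(\zeta)\succeq0$ if and only if

$$\nabla^2\Psi(x)=4XCX+2\operatorname{Diag}(Cp-e)\succeq0 .$$

The vector $Cp-e$ is nonnegative and vanishes on $\mathcal I=\mathcal I(y)$. Hence this condition is equivalent to $C_{\mathcal I\mathcal I}\succeq0$.

The vectors supported in $\mathcal I$ are those of the form $d+\tau p$ with $d\in\mathcal Z(y)$ and $\tau\in\mathbb R$. Since $d^\top Cp=d^\top e=0$,

$$(d+\tau p)^\top C(d+\tau p)=\tfrac12d^\top Ad+\tau^2e^\top p .$$

This proves (b).

(c) We have $P\ge h(Xx)$ everywhere, with equality at stationary points. Together with (a) and Proposition 8, this proves the global statement and the "if" part of the local one.

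Suppose that $y$, and hence $p$, is not a local minimizer. A KKT point of a quadratic program is a local minimizer if and only if the Hessian form is nonnegative on the critical cone [7]. So there is a feasible direction $d$ at $p$ with $(Cp-e)^\top d=0$ and $d^\top Cd<0$.

For small $t>0$ let $x_i(t)=\pm\sqrt{p_i+td_i}$, with the sign of $x_i$ (either sign if $x_i=0$). Let $w(t)=tCd$, and keep the other variables fixed. Then $\zeta(t)\to\zeta$ as $t\downarrow0$, and

$$P(\zeta(t))=P(\zeta)+\tfrac12t^2d^\top Cd+t^4\|Cd\|^4<P(\zeta)$$

for small $t>0$. So $\zeta$ is not a local minimizer. □

The degree four cannot be lowered. A polynomial of degree at most three with a global minimizer is a convex quadratic, so all its stationary points are global minimizers. But the StQP with $A=-I$ has KKT points which are not optimal.

The polynomial $P$ is not coercive, since $a$ can take any nonzero value at a minimizer. In addition, the spurious stationary points of $\Psi$ survive at infinity. Given such an $x$, take $z=0$, $w=CXx-e$, $q=\|w\|^2$, $c=1/a$ and $b=(c+1)/a$. Then $\nabla P\to0$ as $a\to0$. For the formulation (8), the bound (9) excludes this behavior.

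## 4 An obstruction to analytic formulations

With $\alpha=1+\sum_{ij}a_{ij}^2$, the function (8) is jointly $C^\infty$ in $(A,x)$. We now show that it cannot be replaced by an analytic function, whatever the number of variables.

For $|t|<1$ let $A(t)$ be the symmetric matrix, affine in $t$, defined by

$$\tfrac12y^\top A(t)y=\tfrac12y_1^2+(e^\top y)\Big(-ty_1+\sum_{i\ge3}y_i\Big).$$

This objective is convex on $\Delta$. With $t_+=\max\{t,0\}$, its only KKT point is

$$y^*(t)=(t_+,\,1-t_+,\,0,\dots,0)^\top .$$

Let $G(t,x)$ be real analytic on $(-1,1)\times\mathbb R^N$. We regard $G(t,\cdot)$ as a candidate formulation of the StQP with matrix $A(t)$. Let $S\subset\mathbb R^N$ satisfy one of the following conditions.

- **(H1)** $G(0,\cdot)$ is coercive, $S$ is the set of all its stationary points, and $S$ is bounded.
- **(H2)** $S=\{x_0\}$, where $x_0$ is a local minimizer and an isolated stationary point of $G(0,\cdot)$.

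We need three classical results.

1. The gradient of a coercive $C^1$ function with a bounded stationary set has Brouwer degree $1$ on large balls. An isolated stationary point which is a local minimizer has local degree $1$ [1].
2. Let $f_1,f_2$ be continuous subanalytic functions on a compact subanalytic set, and let $f_1$ vanish wherever $f_2$ does. Then $|f_1|^m\le c|f_2|$ for some $c>0$ and some integer $m\ge1$. This is the Łojasiewicz inequality [2, Section 6].
3. Bounded semianalytic sets admit finite cell decompositions. A bounded function on $(0,\delta)$ with subanalytic graph is given, for small $t>0$, by a convergent power series in $t^{1/q}$ for some integer $q\ge1$ [2, 10].

The next proof combines these with the classical pairing of the half-branches of a real curve; compare [14, Section 3].

**Lemma 11 (Analytic continuation across $t=0$)** *Assume (H1) or (H2). Let $H$ be analytic on a neighborhood $U$ of $\{0\}\times S$, and let $h_+,h_-$ be analytic near $0\in\mathbb R$. Suppose that at every $(t,x)\in U$ with $\nabla_xG(t,x)=0$ we have*

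$$H(t,x)=h_+(t)\ \text{ if } t\ge0,\qquad H(t,x)=h_-(t)\ \text{ if } t\le0 .$$

*Then $h_+=h_-$ near $0$.*

**Proof.** Choose $\delta>0$ and a finite union $K$ of closed balls such that $S\subset\operatorname{int}K$ and $[-\delta,\delta]\times K\subset U$. We may also assume that $K$ contains no stationary point of $G(0,\cdot)$ outside $S$, and that $h_\pm$ are analytic near $[-\delta,\delta]$. By result 1 and excision, $\nabla_xG(0,\cdot)$ has degree $1$ on $\operatorname{int}K$. By result 2 there are $c$ and $m$ such that

$$|H(t,x)-h_\pm(t)|^m\le c\,\|\nabla_xG(t,x)\|\qquad\text{for } x\in K,\quad 0\le\pm t\le\delta. \tag{15}$$

Fix an integer $k\ge1$. By the theorems of Sard and Fubini, there is $v\in\mathbb R^N$ such that $t^kv$ is a regular value of $\nabla_xG(t,\cdot)$ for almost all $t\in(0,\delta)$. Consider the equation

$$\nabla_xG(t,x)=t^kv,\qquad x\in K. \tag{16}$$

For small $t$ it has no solution outside $\operatorname{int}K$, and $\nabla_xG(t,\cdot)-t^kv$ still has degree $1$ there. So (16) has a finite, odd number of solutions for almost all small $t>0$.

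Over a sufficiently short interval $(0,\delta')$, the solution set of (16) is a finite disjoint union of cells, each projecting onto $(0,\delta')$. Since some fibers are finite, each cell is the graph of a continuous function $x^i(t)$. The number of these graphs is odd. By result 3, after decreasing $\delta'$ we have

$$x^i(t)=\xi_i(t^{1/q_i}),$$

where $\xi_i$ is analytic at $0$. We take each $q_i$ minimal. By continuity, $\xi_i(0)\in S\subset\operatorname{int}K$. By the identity theorem, $(\tau^{q_i},\xi_i(\tau))$ solves (16) for small $\tau$ of either sign.

Suppose that $q_i$ is even. Then $t\mapsto\xi_i(-t^{1/q_i})$ is a continuous solution of (16) for small $t>0$, so it equals some $x^j$. The two series have the same exponents, so $q_j=q_i$ and $\xi_j(\tau)=\xi_i(-\tau)$. Moreover $j\ne i$, since otherwise $\xi_i$ would be an even function and $q_i$ would not be minimal. Thus the graphs with even $q_i$ come in pairs, and some $q=q_i$ is odd.

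Along the corresponding arc $(\tau^q,\xi_i(\tau))$, the parameter $t=\tau^q$ has the sign of $\tau$. By (15) and (16),

$$H(\tau^q,\xi_i(\tau))-h_\pm(\tau^q)=O(|\tau|^{qk/m})\qquad\text{as } \tau\to0\text{ with } \pm\tau>0 .$$

Both left-hand sides are analytic in $\tau$, so each estimate holds for both signs of $\tau$. Subtracting them gives $h_+(t)-h_-(t)=O(|t|^{k/m})$. Here $k$ is arbitrary and $m$ does not depend on $k$. Hence the analytic function $h_+-h_-$ vanishes near $0$. □

**Theorem 12 (Spurious points of analytic formulations)** *Let $G$ be real analytic and assume (H1) or (H2). Let $\pi$ be any real analytic map from a neighborhood of $\{0\}\times S$ into $\mathbb R^n$. Then there are points $(t,x)$ arbitrarily close to $\{0\}\times S$ such that $\nabla_xG(t,x)=0$, but $\pi(t,x)$ is not a KKT point of the StQP with matrix $A(t)$.*

**Proof.** Otherwise $\pi(t,x)=y^*(t)$ at all stationary points in some neighborhood of $\{0\}\times S$. Lemma 11 then applies with $H=\pi_1$, $h_+(t)=t$ and $h_-(t)=0$. This is a contradiction. □

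A formulation with the properties in Theorem 7 has exactly one stationary point for the matrix $A(0)$, and this point is a minimizer. So (H2) holds, and the function and its recovery map cannot both be analytic in $(A,x)$.

Likewise, the lack of coercivity in Theorem 10 cannot be repaired by a polynomial whose coefficients and recovery map are analytic in this sense. Indeed, a polynomial has finitely many critical values, so a coercive polynomial satisfies (H1).

## 5 Algorithmic aspects

By Theorem 5, any unconstrained method which drives $\nabla F$ to zero solves the KKT system of (1) in the limit. No second-order test or random perturbation is needed. More precisely, let $0<\varepsilon\le1$ and suppose that $\|\nabla F(x)\|\le\kappa\varepsilon^5/(30n)$. Then $y=y(x)$ is feasible and

$$g_i(y)\ge-\varepsilon\quad\text{for all } i,\qquad |g_i(y)|\le\varepsilon\quad\text{if } y_i>0 .$$

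Furthermore, every sequence with $\nabla F(x^k)\to0$ is bounded, because $r(x^k)\to0$ keeps $s(x^k)$ bounded. All accumulation points of $y(x^k)$ are then KKT points.

To evaluate $F$, one first solves the monotone scalar equation for $\lambda(x)$. Its root lies between $\max_i(Bx)_i-2$ and $\max_i(Bx)_i$. If $B$ is taken from a Householder reflection, products with $B$ and $B^\top$ cost $O(n)$ operations. For a StQP, $F$ and $\nabla F$ then require two products with $A$ and $O(n)$ further operations and elementary function evaluations.

At a minimizer with strict complementarity and strict inequality in (3), the Hessian of $F$ is positive definite. Newton's method therefore converges locally quadratically there. Without strict complementarity the Hessian is singular, by Theorem 6. We have not tested the formulations numerically, and we make no claim that they are faster in practice than those of [4].
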